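# A short proof of the meta-converse for quantum network discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirche's meta-converse limits how well two finite-dimensional quantum networks can be distinguished with $n$ arbitrarily interleaved uses. It bounds every faithful generalized divergence of the outcomes by $n$ times the fully-amortized divergence of the networks. We prove it by a short induction that uses only data processing and treats any number of access points at once. The same proof gives a bound that is never larger and is sometimes strictly smaller. In particular, the fully-amortized relative entropy is not always an achievable rate. In an appendix, independent of this proof, we adapt recent arguments for channels to show that parallel strategies attain the optimal Stein exponent for networks in the limit of vanishing type I error.

## 1 Introduction

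Converse bounds in hypothesis testing have to cover everything an experimenter might do. For quantum states this means every joint measurement. For channels it includes adaptively chosen inputs, which Wilde, Berta, Hirche and Kaur handled with the amortized channel divergence [2]. In the Stein setting their bound is tight and equals the regularized channel relative entropy [3, 4].

Networks add a further difficulty. One use can begin before another has ended, and each unfinished use holds a memory that the experimenter cannot access. Hirche [1] introduced the fully-amortized divergence $\mathbf D^{A^*}$ for this setting. His main result [1, Theorems 5.5 and 8.1] states that the outcome distributions $p,q$ of any strategy with $n$ uses obey

$$\mathbf D(p\|q)\le n\,\mathbf D^{A^*}(\Theta_1\|\Theta_2).$$

The only proof we know of is the original one, which dismantles a given strategy. It fixes an optimal "dummy" channel to stand in for the use that ends last, and adds and subtracts the divergence of the shortened strategy. It then restores the standard form using properties of amortized divergences from [2], and repeats. This is carried out for one access point and sketched in general. Two points require additional care: the best dummy may depend on the strategy and is not shown to exist, and the term that is added and subtracted has to be finite.

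In this work we keep Hirche's idea of replacing the last use, which is built into the definition of $\mathbf D^{A^*}$, but never select a dummy. Every dummy yields a circuit with one use fewer, so an induction over all circuits bounds the entire subtracted term in $\mathbf D^{A^*}$ at once. No optimizer, separate finiteness argument, standard form or imported lemma is needed, and the number of access points plays no role. The original proof is also elementary, so the gain lies in these omitted steps rather than in avoiding a deep tool. The induction also accepts a larger class of dummies at no cost, which improves the bound.

Section 2 contains the definitions and Section 3 the complete proof. In Section 4 we show that the improvement can be strict, which answers the achievability question of [1] in the negative. We conclude in Section 5. Appendix A determines the optimal Stein exponent and is not used elsewhere.

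## 2 Preliminaries

### 2.1 Setup

All systems are finite-dimensional and logarithms are binary. We omit identity channels on untouched systems.

A *generalized divergence* is a function $\mathbf D$ on pairs of states, with values in $\mathbb R\cup\{+\infty\}$ and not identically infinite, that satisfies data processing:

$$\mathbf D(\mathcal N(\rho)\|\mathcal N(\sigma))\le\mathbf D(\rho\|\sigma)\quad\text{for all channels }\mathcal N.$$

It is *faithful* if $\mathbf D(\rho\|\rho)\le0$ for all $\rho$. Faithful examples are the relative entropy $D$ and the sandwiched Rényi divergences $\widetilde D_\alpha$ with $\alpha\ge\frac12$ [5].

### 2.2 Quantum networks and strategies

A network with $k-1$ access points is a *$k$-comb* [6]. This is a sequence $\Theta=(\mathcal N^1,\dots,\mathcal N^k)$ of channels $\mathcal N^j:X_jS_{j-1}\to Y_jS_j$, called components. The systems $S_j$ form its memory, and $S_0,S_k$ are trivial. We compare two combs $\Theta_1,\Theta_2$ with the same $X_j,Y_j$, and pad their memories to equal dimensions.

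A *circuit with $n$ uses* is a finite sequence of gates acting on any number of wires. Each gate is either a *known* channel, the same under both hypotheses, or a component of one of $n$ copies of $\Theta_i$. The $k$ components of each copy occur once each and in order, and no other gate touches that copy's memory. Otherwise the order of the gates is arbitrary. Under hypothesis $i$ the circuit implements a channel $\mathcal C_i$.

A *strategy* consists of an input state $\rho$ and a circuit ending in a binary measurement. Its outcome distributions are $p=\mathcal C_1(\rho)$ and $q=\mathcal C_2(\rho)$. These are the fully general adaptive strategies of [1].

### 2.3 Amortized divergences

The amortized channel divergence [2] is

$$\mathbf D^A(\mathcal N\|\mathcal M)=\sup_{\rho,\sigma}\big[\mathbf D(\mathcal N(\rho)\|\mathcal M(\sigma))-\mathbf D(\rho\|\sigma)\big],\tag{1}$$

where $\rho,\sigma$ may include any reference system. Here and in (2), the supremum runs over the choices for which the subtracted term is finite.

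A *context* is a sequence $T=(\mathcal A_0,\dots,\mathcal A_{k-1})$ of channels $\mathcal A_j:Y_jR_j\to X_{j+1}R_{j+1}$, with $Y_0$ trivial and the $R_j$ arbitrary. A *dummy* is a sequence $\Omega=(\mathcal F^1,\dots,\mathcal F^{k-1})$ of channels $\mathcal F^j:X_jW_{j-1}\to Y_jW_j$, with $W_0$ trivial and $W_{k-1}$ kept as an output. Inserting a comb or a dummy into a context gives the channels

$$\begin{aligned}
\Theta[T]&=\mathcal N^k\circ\mathcal A_{k-1}\circ\mathcal N^{k-1}\circ\dots\circ\mathcal N^1\circ\mathcal A_0,\\
\Omega[T]&=\mathcal A_{k-1}\circ\mathcal F^{k-1}\circ\dots\circ\mathcal F^1\circ\mathcal A_0.
\end{aligned}$$

The fully-amortized divergence of [1] is

$$\mathbf D^{A^*}(\Theta_1\|\Theta_2)=\sup_{T_1,T_2}\Big[\mathbf D^A(\Theta_1[T_1]\|\Theta_2[T_2])-\sup_\Omega\mathbf D^A(\Omega[T_1]\|\Omega[T_2])\Big],\tag{2}$$

where $T_1,T_2$ are contexts on the same systems. We have moved the infimum over $\Omega$ in [1] behind the minus sign. Using a single reference system throughout, as is done there, gives the same value by isometric embedding.

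## 3 Bounds for network discrimination

### 3.1 Fully general adaptive strategies

**Theorem 3.1 (Meta-converse for arbitrary strategies [1]).** *Let $\mathbf D$ be a generalized divergence and let $\Theta_1,\Theta_2$ be $k$-combs. Every circuit with $n\ge1$ uses satisfies*

$$\mathbf D^A(\mathcal C_1\|\mathcal C_2)\le n\,\mathbf D^{A^*}(\Theta_1\|\Theta_2).\tag{3}$$

*If $\mathbf D$ is faithful, every strategy with $n$ uses satisfies $\mathbf D(p\|q)\le n\,\mathbf D^{A^*}(\Theta_1\|\Theta_2)$.*

*Proof.* We may assume that $\delta=\mathbf D^{A^*}(\Theta_1\|\Theta_2)$ is finite. We prove (3) for all circuits by induction on $n$. For $n=0$ it is data processing.

Let $n\ge1$. Delete the known gates after the last component, which by data processing cannot decrease the left side of (3). The circuit now ends with the $k$-th component of some copy. The components of this copy cut the other gates into $k$ consecutive blocks. Under hypothesis $i$ these blocks form a context $T_i$ with $\mathcal C_i=\Theta_i[T_i]$. Here $R_0$ is the input, and $R_j$ consists of all wires that bypass the $j$-th component, including the memories of other copies.

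For every dummy $\Omega$, the channels $\Omega[T_1],\Omega[T_2]$ come from a circuit with $n-1$ uses, since the gates of $\Omega$ are known and touch no memory of the remaining copies. Hence

$$\delta\ \ge\ \mathbf D^A(\mathcal C_1\|\mathcal C_2)-\sup_\Omega\mathbf D^A(\Omega[T_1]\|\Omega[T_2])\ \ge\ \mathbf D^A(\mathcal C_1\|\mathcal C_2)-(n-1)\delta,$$

where the induction hypothesis bounds the supremum by $(n-1)\delta<\infty$, and the first inequality is (2). This proves (3). For a strategy, take $\sigma=\rho$ in (1) and use $\mathbf D(\rho\|\rho)\le0$. ∎

Faithfulness is implicit in [1], where it enters through Lemma 4.1. It cannot be dropped from the last claim, because the constant divergence $\mathbf D\equiv1$ has $\mathbf D^{A^*}=0$.

As an illustration, consider two braided copies $a,b$ of a superchannel $(\mathcal E,\mathcal D)$, with known gates $\mathcal B_j$. The cut is

$$\mathcal D^b\circ\underbrace{\mathcal B_3\circ\mathcal D^a\circ\mathcal B_2}_{\mathcal A_1}\circ\,\mathcal E^b\circ\underbrace{\mathcal B_1\circ\mathcal E^a}_{\mathcal A_0}.$$

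For every $\mathcal F$, the circuit $\mathcal A_1\circ\mathcal F\circ\mathcal A_0$ uses only copy $a$.

The proof did not need $W_0$ to be trivial. Let $\mathbf D^{A^\circ}$ be defined by (2), with dummies that may have an arbitrary additional input $W_0$. This enlarges the subtracted term, so $\mathbf D^{A^\circ}\le\mathbf D^{A^*}$.

**Corollary 3.2.** *Theorem 3.1 holds with $\mathbf D^{A^\circ}$ in place of $\mathbf D^{A^*}$.*

*Proof.* The same induction applies, with $W_0$ as one more input wire of the circuit with $n-1$ uses. ∎

### 3.2 Error exponents

For completeness we derive the operational bounds of [1, Theorem 8.2] by the standard estimates, as in [2]. Write $p=(1-a,a)$ and $q=(b,1-b)$, so that $a$ and $b$ are the type I and type II errors. Let $h_2$ be the binary entropy.

**Corollary 3.3.** *Let $\varepsilon,\pi\in(0,1)$, $r>0$ and $\alpha>1$. Every strategy with $n$ uses satisfies*

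$$\begin{aligned}
-\tfrac1n\log b&\le\tfrac1{1-\varepsilon}\Big(D^{A^*}(\Theta_1\|\Theta_2)+\tfrac1nh_2(\varepsilon)\Big)&&\text{if }a\le\varepsilon,\\
-\tfrac1n\log\big(\pi a+(1-\pi)b\big)&\le\widetilde D^{A^*}_{1/2}(\Theta_1\|\Theta_2)-\tfrac1n\log[\pi(1-\pi)],\\
-\tfrac1n\log(1-a)&\ge\tfrac{\alpha-1}\alpha\Big(r-\widetilde D^{A^*}_\alpha(\Theta_1\|\Theta_2)\Big)&&\text{if }b\le2^{-nr}.
\end{aligned}$$

*The same bounds hold with $A^\circ$ in place of $A^*$.*

*Proof.* For the first bound, scale down the accepting measurement operator until $a=\varepsilon$. This does not increase $b$. All three bounds now follow from Theorem 3.1, or Corollary 3.2, together with

$$D(p\|q)\ge-h_2(a)-(1-a)\log b\tag{4}$$

and

$$2^{-\widetilde D_{1/2}(p\|q)}\le(\sqrt a+\sqrt b)^2\le\frac{\pi a+(1-\pi)b}{\pi(1-\pi)},\qquad \widetilde D_\alpha(p\|q)\ge\frac\alpha{\alpha-1}\log(1-a)-\log b.$$

The inequality involving $\pi$ is Cauchy–Schwarz. The others follow from the definitions by dropping a nonnegative term or factors that are at most one. ∎

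We write $\zeta(\Theta_1,\Theta_2)$ for the *optimal Stein exponent*. It is obtained by maximizing $-\frac1n\log b$ over all strategies with $a\le\varepsilon$, taking the upper limit in $n$, and then letting $\varepsilon\to0$. Corollary 3.3 gives $\zeta\le D^{A^\circ}\le D^{A^*}$.

## 4 Examples

### 4.1 Environment parametrized networks

Suppose that $\Theta_i$ arises from fixed channels $\mathcal G^1,\dots,\mathcal G^k$ by preparing an initial memory system in a state $\omega_i$. This includes the environment parametrized superchannels of [1, Section 6.4], where no good upper bound on $\mathbf D^{A^*}$ was found.

**Lemma 4.1.** *If $\mathbf D$ is subadditive under tensor products, such networks satisfy $\mathbf D^{A^\circ}(\Theta_1\|\Theta_2)\le\mathbf D(\omega_1\|\omega_2)$.*

*Proof.* Take $\Omega=(\mathcal G^1,\dots,\mathcal G^{k-1})$, with the initial memory as $W_0$. Then $\Theta_i[T_i](\rho)=\mathcal G^k\circ\Omega[T_i](\rho\otimes\omega_i)$. Data processing, (1) and subadditivity give

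$$\mathbf D(\Theta_1[T_1](\rho)\|\Theta_2[T_2](\sigma))\le\mathbf D^A(\Omega[T_1]\|\Omega[T_2])+\mathbf D(\rho\|\sigma)+\mathbf D(\omega_1\|\omega_2).$$

Rearranging and taking suprema proves the claim. ∎

### 4.2 The fully-amortized relative entropy is not always achievable

Let $D(\mathcal N\|\mathcal M)=\sup_\rho D(\mathcal N(\rho)\|\mathcal M(\rho))$, with a reference system allowed. Fang, Fawzi, Renner and Sutter [4, Proposition 3.1] showed that there are channels $\mathcal N,\mathcal M:A\to B$ with

$$D(\mathcal N^{\otimes2}\|\mathcal M^{\otimes2})>2D(\mathcal N\|\mathcal M).$$

**Lemma 4.2.** *There are superchannels with $\zeta(\Theta_1,\Theta_2)\le D^{A^\circ}(\Theta_1\|\Theta_2)<D^{A^*}(\Theta_1\|\Theta_2)$.*

*Proof.* For the channels above, set $c=D(\mathcal N\|\mathcal M)$ and choose $\psi_{AA'R}$ with $D(\mathcal N^{\otimes2}(\psi)\|\mathcal M^{\otimes2}(\psi))>2c$. Put $\omega_1=\mathcal N_{A\to B}(\psi)$ and $\omega_2=\mathcal M_{A\to B}(\psi)$. Let $\Theta_i$ be the $2$-comb that emits $\omega_i$ on $Y_1=BA'R$ and whose other systems are trivial. Lemma 4.1 gives

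$$D^{A^\circ}(\Theta_1\|\Theta_2)\le D(\omega_1\|\omega_2)\le c.$$

In (2), take contexts with trivial $R_0,R_1$, in which $\mathcal A_1$ applies $\mathcal N$, respectively $\mathcal M$, to $A'$. All resulting channels have trivial input, so by additivity $D^A$ is the relative entropy of their outputs. The first term of (2) therefore exceeds $2c$. A dummy with trivial $W_0$ prepares the same state under both hypotheses, so the subtracted term is at most $c$. Thus $D^{A^*}(\Theta_1\|\Theta_2)>c$. ∎

## 5 Conclusions

The meta-converse for networks follows from data processing and one closure property: replacing a use of the network by known gates leaves a circuit. Any class of dummies with this property gives a converse, and the class used in [1] can be enlarged with a strict gain. We do not know whether the resulting quantity $D^{A^\circ}$ always equals the optimal Stein exponent, which we determine below by a different method.

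## Appendix A: The optimal Stein exponent

Let $D(\Theta_1\|\Theta_2)$ be the supremum of the output relative entropy over circuits with one use and trivial input. Let $\Theta^{\otimes m}$ be the comb with components $(\mathcal N^j)^{\otimes m}$. By superadditivity,

$$d:=D^\infty(\Theta_1\|\Theta_2)=\lim_m\tfrac1mD(\Theta_1^{\otimes m}\|\Theta_2^{\otimes m})=\sup_m\tfrac1mD(\Theta_1^{\otimes m}\|\Theta_2^{\otimes m}).$$

This is the rate of parallel strategies, and [1] asks whether general strategies can exceed it.

**Theorem A.1.** *For any two $k$-combs, every strategy with $n$ uses satisfies $D(p\|q)\le nD^\infty(\Theta_1\|\Theta_2)$. Consequently $\zeta(\Theta_1,\Theta_2)=D^\infty(\Theta_1\|\Theta_2)$.*

The method comes from recent work on the strong converse for channels [9–13]. Lemma A.2 is a comb version of the approximation theorem of Gao, Ji and Liu [10]. Its first step has a channel counterpart due to Gour [9], and its three-term decomposition is that of Zhu and Wang [11] and Wang and Yang [12]. What we add is the passage to combs and interleaved uses.

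Let $J(\Lambda)$ be the unnormalized Choi operator of a comb $\Lambda$. We use three published facts.

1. Consider a circuit with trivial input and isometric known gates. If combs $\Lambda_1,\dots,\Lambda_n$ are inserted for its $n$ uses, the output is $K(J(\Lambda_1)\otimes\dots\otimes J(\Lambda_n))K^\dagger$, for a matrix $K$ independent of the combs. This is the link product formula [6].
2. For $n=1$ the operators $K^\dagger K$ form a compact convex set. For $P\ge0$, the maximum of $\operatorname{Tr}KPK^\dagger$ is the least $\lambda$ such that $P\le\lambda J(\Lambda)$ for some comb $\Lambda$. See [7], in particular Theorem 9.
3. For states with $x<D(\rho\|\sigma)$, there are tests $0\le Q_m\le1$ with $\operatorname{Tr}Q_m\rho^{\otimes m}\to1$ and $2^{mx}\operatorname{Tr}Q_m\sigma^{\otimes m}\to0$ [8].

For a matrix $E$ on the Choi space of $\Theta_i^{\otimes m}$, define the seminorm $\nu(E)=\max_K\|KE\|_2$, where $K$ ranges over circuits with one use of such a comb. By Fact 2, $EE^\dagger\le\nu(E)^2J(\Lambda)$ for some comb $\Lambda$. Circuit outputs have unit trace, so

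$$\nu(E\otimes F)\le\nu(E)\nu(F),\qquad\|K(E_1\otimes\dots\otimes E_n)\|_2\le\prod_j\nu(E_j),\tag{5}$$

where the second inequality holds for every $K$ with $n$ uses. Put $V=J(\Theta_1)^{1/2}$ and $U=J(\Theta_2)^{1/2}$, so that $\nu(V^{\otimes m})=1$. Define

$$e_m(r)=\min\big\{\nu(V^{\otimes m}-U^{\otimes m}C):\ \|C\|_\infty\le2^{mr/2}\big\}.$$

**Lemma A.2.** *If $d<r<\infty$, then $e_m(r)\to0$.*

*Proof.* We first show that the error stays below one. Fix $K$ with one use, and set $G=KV^{\otimes m}$, $H=KU^{\otimes m}$ and $\Delta=(GG^\dagger-2^{mr}HH^\dagger)_+$. The support projection of $\Delta$ has probability at least $\operatorname{Tr}\Delta$ in the state $GG^\dagger$ and at most $2^{-mr}$ in $HH^\dagger$. Data processing and (4) give $md\ge mr\operatorname{Tr}\Delta-1$.

Recall that $GG^\dagger\le MM^\dagger$ implies $G=MZ$ for the contraction $Z=M^+G$, where $M^+$ is the pseudoinverse. Applying this to the block row $M=(2^{mr/2}H,\ \Delta^{1/2})$ gives a feasible $C$ with $\|G-HC\|_2^2\le\operatorname{Tr}\Delta$. This squared norm is convex in $C$ and linear in $K^\dagger K$, and both range over compact convex sets. The minimax theorem yields

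$$e_m(r)^2\le\frac{md+1}{mr}.\tag{6}$$

Next we reduce the error to zero. Maximally entangled inputs produce the normalized Choi operators, so $d<\infty$ forces $\operatorname{supp}V\subseteq\operatorname{supp}U$. Hence $V=UC_0$ for some $C_0$, and $r_*=\inf\{s>0:e_m(s)\to0\}$ is finite. As $e_m$ is nonincreasing, it suffices to show $r_*\le d$.

Suppose instead that $d<r<r_*$. Fix $L>r_*$ with $\|C_0\|_\infty\le2^{L/2}$, and fix $\theta\in(\sqrt{d/r},1)$. Choose $u>0$ large, and then $t\in(r,r_*)$ and $s\in(r_*,L)$ close to $r_*$, so that

$$2\cdot2^{u(r-t)}+\theta\,2^{u(s-t)}<1.$$

Let $C_r,C_s$ attain $e_m(r),e_m(s)$. Split $C_0^{\otimes m}$ into the three terms

$$Z_1=C_r,\qquad Z_2=C_s-C_r,\qquad Z_3=C_0^{\otimes m}-C_s.$$

With $(r_1,r_2,r_3)=(r,s,L)$ we have $\|Z_j\|_\infty\le2\cdot2^{mr_j/2}$. The numbers $\nu_j=\nu(U^{\otimes m}Z_j)$ satisfy

$$\nu_1\le1+e_m(r),\qquad\nu_2\le e_m(r)+e_m(s),\qquad\nu_3=e_m(s).$$

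By (6) and $e_m(s)\to0$, we can fix $m$ so large that

$$\gamma:=\sum_j\nu_j2^{u(r_j-t)}<1\qquad\text{and}\qquad t':=t+6/m<r_*.$$

Expand $(Z_1+Z_2+Z_3)^{\otimes\ell}$, and let $C$ be the sum of the terms with $r_{j_1}+\dots+r_{j_\ell}\le\ell t$. Then $\|C\|_\infty\le6^\ell2^{m\ell t/2}$. Every omitted term has $\prod_v2^{u(r_{j_v}-t)}\ge1$, so (5) gives

$$\nu(V^{\otimes m\ell}-U^{\otimes m\ell}C)\le\gamma^\ell.$$

For $N=m\ell+h$ with $0\le h<m$, use $C\otimes C_0^{\otimes h}$. Its error is at most $\gamma^\ell$. For large $\ell$ its norm is at most $8^\ell2^{m\ell t/2}\le2^{Nt'/2}$. Thus $e_N(t')\to0$, which contradicts $t'<r_*$. ∎

*Proof of Theorem A.1.* For the upper bound we may assume $d<\infty$ and fix $r>d$. Regard the input state of the strategy as a known gate. Dilate all known gates to isometries and keep their environments. The resulting outputs $\rho,\sigma$ satisfy $D(p\|q)\le D(\rho\|\sigma)$.

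Run $m$ copies of this circuit side by side, gate by gate. This is a circuit with $n$ uses of $\Theta_i^{\otimes m}$, and we let $K$ be its matrix from Fact 1. Then $G=K(V^{\otimes m})^{\otimes n}$ and $H=K(U^{\otimes m})^{\otimes n}$ satisfy $GG^\dagger=\rho^{\otimes m}$ and $HH^\dagger=\sigma^{\otimes m}$.

Let $C$ attain $e_m(r)$, and write $U^{\otimes m}C=V^{\otimes m}+E$. Expanding the $n$-th tensor power and applying (5) gives

$$\|G-HC^{\otimes n}\|_2\le(1+e_m(r))^n-1.$$

Since $n$ is fixed, this tends to zero as $m\to\infty$ by Lemma A.2. Uniformly over tests $Q$, we therefore have

$$\sqrt{\operatorname{Tr}Q\rho^{\otimes m}}=\|Q^{1/2}G\|_2\le2^{mnr/2}\sqrt{\operatorname{Tr}Q\sigma^{\otimes m}}+o(1).$$

Fact 3 forces $D(\rho\|\sigma)\le nr$. Letting $r\downarrow d$ proves the first claim, and $\zeta\le d$ follows from (4) as in Corollary 3.3.

For $\zeta\ge d$, repeat any circuit with one use of $\Theta_i^{\otimes m}$ independently and apply Fact 3. Then optimize over the circuit and $m$, as in [1]. ∎
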